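# Distributed Algorithm for Approximating the Global Minimum of Curing Plus Endemic Infection Cost in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how to choose curing rates that minimize curing cost plus steady-state infection cost in the mean-field susceptible-infected-susceptible model on a weighted directed network. The problem is nonconvex and can have suboptimal local minima. We give a distributed algorithm, using one shared random number, whose expected cost is within a factor $1+\varepsilon$ of the global minimum. Curing costs are assumed separable, positive, nondecreasing, unbounded, convex in the logarithm of the rate, and of polynomial growth. If every node is exposed to external infection, or if the infection rates are symmetric, the number of rounds is polynomial in $1/\varepsilon$, the growth exponent and the logarithm of the range of the local parameters. It has no other dependence on the size or diameter of the network. In the remaining cases it is also polynomial in the size. A logarithmic dependence on the parameter range is necessary. Finally, with convex costs and external infection at every node, no time-varying policy has a lower long-run average cost than the best constant one.**

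***Index Terms*—distributed algorithms, global optimization, epidemic control.**

## I. Introduction

When an infection is too expensive to eradicate, or keeps arriving from outside, a network operator must weigh spending on cures against the damage done by the infection that remains. Eradication is well understood: it depends only on the linearized dynamics and leads to convex programs [1], [2]. The endemic state depends on the full nonlinear dynamics, and optimizing it is a nonconvex problem.

In this paper, we show that the endemic problem can nevertheless be solved globally, to any prescribed accuracy, by exchanging prices between neighbors.

*Related works:* Mai, Battou and Mills [1] solve the eradication problem for the susceptible-infected-susceptible (SIS) model by a distributed iteration. For the endemic problem (their Problem 3) they obtain bounds and a suboptimal allocation, which are exact under a regularity condition. Gourdin, Omic and Van Mieghem [3] compute local minima. Chen et al. [4] use a degree-based approximation and simulated annealing.

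The closest work is that of Mai, La and Battou [5], [6], who minimize investment plus steady-state infection cost under external attacks. They give methods for finding local minima, and convex relaxations that are proved exact when infection costs are large enough. For linear costs, their condition reads $B^{\mathsf T}\mathbf w\le\mathbf c$ in the notation below. We know of no published efficient method with a global guarantee for general networks and infection costs, even a centralized one. Optimal time-varying curing over a finite horizon is posed as an open problem in [7].

*Our contributions:* Under the cost assumptions of Section II, we prove the following.

- A distributed algorithm approximates the global minimum within any factor $1+\varepsilon$. With external infection at every node (Theorem 1) or symmetric rates (Corollary 1), its round count depends only on $\varepsilon$ and on bounds for the local parameters. Its work is then linear in the size of the network, up to factors polynomial in $1/\varepsilon$, the growth exponent and the logarithm of the parameter range.
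- With convex costs and external infection at every node, constant rates are optimal in the long run among all policies (Theorem 2).
- Any constant-factor algorithm needs a number of rounds at least logarithmic in the parameter range (Theorem 3).

Infection enters our objective through a price. We do not solve the problem with a prescribed hard budget; see Remark 1. The exponents in our bounds are large, and we make no claim about practical speed.

The method builds on several known ideas. The algorithm is a forward-backward sweep, with a descent property of the kind found in [8], [9]. Contraction analyses of such sweeps, e.g., [10], imply a unique fixed point, which we do not assume. We also use monotone comparative statics [11] and a discrete form of the identity between discounted cost and initial Hamiltonian [12]. Escaping local minima by coupling copies of a monotone system is inspired by spatial coupling in coding theory [13]. The main new step is Lemma 6: up to small errors, each sweep contracts the gap to the *global* optimum at a rate independent of the network size.

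Section II states the problems, and Sections III and IV solve them. Section V gives an example and the lower bound. The longer proofs are in the Appendix.

*Notation and terminology:* Bold letters are vectors, and $\mathbf 1$ is the all-ones vector. Inequalities, quotients and node functions act coordinatewise, except that $h$ and $V$ applied to vectors denote sums over the nodes. In one *round*, every node may send a message to its in-neighbors and out-neighbors. Arithmetic is exact, and solving the scalar problem (4) counts as one operation.

## II. Problem Formulation and Assumptions

### A. Modeling the Endemic State

There are $N$ nodes. Node $j$ infects node $i$ at rate $\beta_{ij}\ge0$. Let $B=[\beta_{ij}]$, and let $\mathcal E$ be the set of pairs with a positive rate. Node $i$ is also infected from outside at rate $\lambda_i\ge0$, and it is cured at rate $\delta_i\ge\underline\delta_i>0$. The mean-field SIS model [14], [5] is

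$$\dot p_i=(1-p_i)\big(\lambda_i+[B\mathbf p]_i\big)-\delta_ip_i. \tag{1}$$

Its equilibria solve

$$\mathbf v=g\big((\boldsymbol\lambda+B\mathbf v)/\boldsymbol\delta\big) \tag{2}$$

with $g_i(s)=s/(1+s)$. We allow more general responses.

*Assumption 1:* Each $g_i:[0,\infty)\to[0,1]$ is continuously differentiable, concave and nondecreasing, with $g_i(0)=0$ and $g_i(s)>0$ for $s>0$.

For instance, $g_i(s)=1-e^{-s}$ gives the final-size equation of an SIR epidemic in which $\delta_i$ divides the susceptibility of node $i$.

Let $\mathbf v(\boldsymbol\delta)$ be the largest solution of (2), which exists by monotonicity. The following comparison is standard.

*Lemma 1:* Suppose that all $\lambda_i>0$. If $\mathbf q\ge\mathbf 0$ and $\mathbf q\ge g((\boldsymbol\lambda+B\mathbf q)/\boldsymbol\delta)$, then $\mathbf v(\boldsymbol\delta)\le\mathbf q$. In particular, (2) has a unique solution.

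*Proof:* All entries of $\mathbf q$ are positive. Let $m$ be the least number with $\mathbf v\le m\mathbf q$, and suppose $m>1$. Then $\boldsymbol\lambda+mB\mathbf q\le m'(\boldsymbol\lambda+B\mathbf q)$ for some $m'\in[1,m)$. Concavity gives $g_i(m's)\le m'g_i(s)$, so $\mathbf v\le m'\mathbf q$, a contradiction. ∎

### B. Problem Statements

Node $i$ pays $h_i(\delta_i)$ for curing and $c_i\ge0$ per unit of infection.

*Assumption 2:* Each $h_i:[\underline\delta_i,\infty)\to(0,\infty)$ is nondecreasing, unbounded and convex as a function of $\ln\delta$. For some $\gamma\ge1$, $h_i(r\delta)\le r^\gamma h_i(\delta)$ for all $i$, all $\delta$ and all $r\ge1$.

Such functions are continuous. Examples are the linear costs $w_i\delta$ of [1] and all positive combinations of positive powers of $\delta$, including concave powers.

*Problem 1:* (Endemic Cost Minimization) *Solve in a distributed manner*

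$$J^*=\inf_{\boldsymbol\delta\ge\underline{\boldsymbol\delta}}J(\boldsymbol\delta),\qquad J(\boldsymbol\delta):=h(\boldsymbol\delta)+\mathbf c^{\mathsf T}\mathbf v(\boldsymbol\delta). \tag{3}$$

*Problem 2:* (Time-Varying Curing) *For model (1), minimize the long-run average of $h(\boldsymbol\delta(\tau))+\mathbf c^{\mathsf T}\mathbf p(\tau)$ over all locally integrable policies $\boldsymbol\delta(\tau)\ge\underline{\boldsymbol\delta}$.*

The *parameter range* is a number $\kappa\ge2$ such that, for all $i$,

$$\underline\delta_i,\ h_i(\underline\delta_i)\in[1/\kappa,\kappa],\qquad \lambda_i,\ c_i,\ g_i'(0),\ \textstyle\sum_j\beta_{ij},\ \sum_j\beta_{ji}\le\kappa .$$

Note that $J$ includes the cost of the baseline rates, so $J^*\ge N/\kappa$. Each node knows $\kappa$, $\gamma$, its own data and the rates on its incident edges.

## III. Main Results for Problem 1

### A. Assumptions, Algorithm and Convergence

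We first assume external infection at every node. This is removed in Section III-B.

*Assumption 3:* $\lambda_i\ge1/\kappa$ for all $i$.

A node that faces infection pressure $x>0$ and is charged a price $z>0$ for being infected solves

$$V_i(x,z)=\min_{\delta\ge\underline\delta_i}\ \{h_i(\delta)+z\,g_i(x/\delta)\}. \tag{4}$$

Let $\Delta_i(x,z)$ be the smallest minimizer, and put $P_i=g_i(x/\Delta_i)$. Let $U_i$ be the right derivative of $V_i$ in $x$, that is, the marginal harm of extra pressure. For the SIS model with $h_i(\delta)=w_i\delta$,

$$\Delta_i=\max\{\underline\delta_i,\sqrt{zx/w_i}-x\},\qquad P_i=\frac{x}{x+\Delta_i},\qquad U_i=\frac{z\Delta_i}{(x+\Delta_i)^2}.$$

*Algorithm description:* Given $\varepsilon\in(0,1/20]$, set

$$\sigma=\frac\varepsilon\gamma,\quad L=\ln\frac{\gamma\kappa^2}{\varepsilon^2},\quad \theta=\frac{\varepsilon^3}{33\gamma^2L},\quad t_0=\Big\lceil\frac{2L}{\theta\sigma}\Big\rceil,\quad b=\frac\varepsilon{t_0},\quad a=1-b,$$

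$$Z=2(2\gamma\kappa^3)^{\gamma+1},\qquad K=1+\Big\lceil\frac2b\ln\frac{5\kappa Z}{\varepsilon}\Big\rceil .$$

The nodes simulate $K$ steps of an artificial time $t$, with damping $\theta$ and discount factor $a$. Put $\mathbf c_t=\mathbf 0$ for $t<t_0$ and $\mathbf c_t=\mathbf c$ otherwise.

A *forward pass* maps prices $\mathbf z=(\mathbf z_0,\dots,\mathbf z_{K-1})$ to controls and states. It starts from $\mathbf y_0=\mathbf 1$ and sets, for $0\le t<K$,

$$\mathbf x_t=\boldsymbol\lambda+B\mathbf y_t,\qquad \boldsymbol\delta_t=\Delta(\mathbf x_t,\mathbf z_t),\qquad \mathbf y_{t+1}=(1-\theta)\mathbf y_t+\theta P(\mathbf x_t,\mathbf z_t). \tag{5}$$

A *backward pass* maps states to new prices. It starts from $\mathbf z_{K-1}=Z\mathbf 1$ and sets, for $t=K-1,\dots,1$,

$$\mathbf u_t=U(\mathbf x_t,\mathbf z_t),\qquad \mathbf z_{t-1}=a\theta(\mathbf c_t+B^{\mathsf T}\mathbf u_t)+a(1-\theta)\mathbf z_t. \tag{6}$$

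Here $U$ is evaluated at the new prices. Each step of either pass takes one round, in which every node broadcasts one number.

> **Algorithm 1: Distributed Price Sweep**
>
> 1. Set $\mathbf z^0_t=Z\mathbf 1$ for all $t$. Compute $(\boldsymbol\delta^0,\mathbf y^0)$ by (5).
> 2. For $n=1,\dots,K$: compute $\mathbf z^n$ from $\mathbf y^{n-1}$ by (6), then $(\boldsymbol\delta^n,\mathbf y^n)$ from $\mathbf z^n$ by (5).
> 3. Output $\hat{\boldsymbol\delta}=\boldsymbol\delta^K_t$, where the shared index $t\in\{t_0,\dots,K-1\}$ is drawn with probability proportional to $a^t$.

***Theorem 1:*** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E\,J(\hat{\boldsymbol\delta})\le(1+12\varepsilon)\,J^*.$$

*It uses $2K^2$ rounds and $O((N+|\mathcal E|)K^2)$ operations, where $K=O\big(\gamma^4\varepsilon^{-5}\ln^3(\gamma\kappa/\varepsilon)\big)$.*

*Proof:* See Appendices A and B. ∎

The idea is as follows. Equations (5)–(6) are the optimality conditions of a discounted control problem, and they may have many solutions. The cost of a solution is essentially determined by its initial prices and its state at time $t_0$. Because the initial state is $\mathbf 1$, higher prices and lower states mean a lower cost. The sweep preserves order and starts from the highest prices, so its prices always dominate those of some global optimum. Finally, its states decrease in $t$, which makes every time slice a valid static allocation.

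The shared index can be drawn before the network is known. If network-wide sums are available, one can instead take the $t\ge t_0$ that minimizes $h(\boldsymbol\delta_t^K)+\mathbf c^{\mathsf T}\mathbf y_t^K$. The proof then gives the same bound deterministically.

### B. Networks Without External Infection

***Corollary 1:*** *Let Assumptions 1 and 2 hold, with any $\boldsymbol\lambda\ge\mathbf 0$. Put*

$$\nu=\varepsilon\sigma\kappa^{-4}\ \text{ if }B=B^{\mathsf T},\qquad \nu=\varepsilon\kappa^{-4}\big(\sigma/(2\kappa^3)\big)^N\ \text{ otherwise}.$$

*Run Algorithm 1 with external rates $\boldsymbol\lambda+\nu\mathbf 1$ and parameter range $1/\nu$. Then $\mathbb E\,J(\hat{\boldsymbol\delta})\le(1+16\varepsilon)J^*$ for the original instance. The bound on $K$ in Theorem 1 is unchanged if $B$ is symmetric, and is multiplied by $N^3$ otherwise.*

*Proof:* See Appendix C. ∎

*Remark 1:* (Earlier formulations) In [5], an investment $s_i$ produces the effective rate $\delta_i=\underline\delta_i+\alpha_is_i$. With linear investment costs, the objective there is (3) minus the constant $h(\underline{\boldsymbol\delta})$. Our results give an additive error $O(\varepsilon J^*)$ for it, with no condition relating $\mathbf c$ and $B$.

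For Problem 3 of [1], take $h_i(\delta)=w_i\delta$, $\boldsymbol\lambda=\mathbf 0$ and $\mathbf c=\mu\mathbf 1$ with $\mu>0$. Imposing a small baseline raises the optimum by at most $\mathbf w^{\mathsf T}\underline{\boldsymbol\delta}$. If $J(\boldsymbol\delta)\le(1+\eta)J^*$, then no admissible allocation that spends at most $\mathbf w^{\mathsf T}\boldsymbol\delta$ lowers $\mathbf 1^{\mathsf T}\mathbf v$ by more than $\eta J^*/\mu$. Thus $\boldsymbol\delta$ is nearly optimal for the budget it spends. A prescribed budget, however, need not correspond to any price $\mu$.

### C. Symmetry of Optimal Allocations

Call a partition of the nodes *equitable* if nodes $i$ in the same cell have the same $(\lambda_i,c_i,\underline\delta_i,g_i,h_i)$ and, for every cell $S$, the same values of $\sum_{j\in S}\beta_{ij}$ and of $\sum_{j\in S}\beta_{ji}$. Partitions of this kind are used for eradication in [15]. Nonconvex problems often reward breaking symmetry, but Problem 1 does not.

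***Corollary 2:*** *Under Assumptions 1–3, restricting (3) to allocations that are constant on the cells of an equitable partition does not change $J^*$.*

*Proof:* By induction, every vector computed by Algorithm 1 is constant on cells. Let $\varepsilon\to0$ in Theorem 1. ∎

## IV. Main Result for Problem 2

One might hope to save by pulsing the treatment or rotating it around the network. We show that this never helps in the long run. The proof converts a time-varying policy into a static allocation on a larger network and applies Corollary 2.

***Theorem 2:*** *Consider (1) under Assumptions 2 and 3, with every $h_i$ convex. For every policy and every $\mathbf p(0)\in[0,1]^N$,*

$$\liminf_{T\to\infty}\frac1T\int_0^T\big[h(\boldsymbol\delta(\tau))+\mathbf c^{\mathsf T}\mathbf p(\tau)\big]\,d\tau\ \ge\ J^*.$$

*Hence Problems 1 and 2 have the same optimal value.*

*Proof:* Fix $\eta\in(0,1)$ and an integer $M$ with $\xi:=(1+\eta)^{-M}\le\eta/\kappa^2$. Let $\bar p_i$ be $p_i$ rounded up to the grid $\{(1+\eta)^{-k}:0\le k\le M\}$. Then $\bar p_i\le(1+\eta)p_i+\xi$. With $\mathbf x=\boldsymbol\lambda+B\mathbf p$, this gives

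$$\boldsymbol\lambda+B\bar{\mathbf p}\le(1+\eta)\mathbf x. \tag{7}$$

Fix $T$. For a node $i$ and a grid point $q$, let $S_{iq}=\{\tau\le T:\bar p_i(\tau)=q\}$. We consider only sets of positive measure, and write $\langle\cdot\rangle$ for the average over $S_{iq}$.

The numbers that round to $q$ form an interval of length at most $q$, so a change of variables gives $\int_{S_{iq}}\dot p_i\,d\tau\le q$. Averaging (1) therefore yields

$$(1-q)\langle x_i\rangle\le q\big(\langle\delta_i\rangle+1/|S_{iq}|\big).$$

The left side is also at most $2\kappa\le q\cdot2\kappa/\xi$. Define

$$d_{iq}=(1+\eta)^2\min\{\langle\delta_i\rangle+1/|S_{iq}|,\ 2\kappa/\xi\}\ \ge\ \underline\delta_i .$$

Then

$$X/(X+d_{iq})\le q\quad\text{whenever}\quad 0\le X\le(1+\eta)^2\langle x_i\rangle. \tag{8}$$

The vector $\bar{\mathbf p}(\tau)$ takes finitely many values. From those taken for a positive time, form a list $\mathbf q^1,\dots,\mathbf q^m$ whose frequencies tend to the corresponding fractions of $[0,T]$ as $m\to\infty$.

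Build a network with nodes $(i,k)$, $1\le k\le m$, each carrying the data of node $i$. Let $A_{ik}=\{l:q^l_i=q^k_i\}$. Node $(j,l)$ infects $(i,k)$ at rate $\beta_{ij}/|A_{ik}|$ if $l\in A_{ik}$, and at rate zero otherwise.

Each copy of $i$ receives total rate $\beta_{ij}$ from the copies of $j$, and each copy of $j$ sends total rate $\beta_{ij}$ to the copies of $i$. The partition by first coordinate is thus equitable. An allocation that is constant on its cells costs $m$ times the corresponding original allocation. By Corollary 2, the new network has optimal value $mJ^*$.

Give node $(i,k)$ the state $q=q_i^k$ and the rate $d_{iq}$. As $m\to\infty$, its infection pressure tends to $\langle\lambda_i+[B\bar{\mathbf p}]_i\rangle$. By (7) and (8), Lemma 1 applies to these states for large $m$. Dividing the resulting cost bound by $m$ and taking the limit,

$$J^*\le\sum_{i,q}\frac{|S_{iq}|}{T}h_i(d_{iq})+\frac1T\int_0^T\mathbf c^{\mathsf T}\bar{\mathbf p}\,d\tau .$$

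If $|S_{iq}|\ge\kappa/\eta$, then $d_{iq}\le(1+\eta)^3\langle\delta_i\rangle$, and Jensen's inequality gives $h_i(d_{iq})\le(1+\eta)^{3\gamma}\langle h_i(\delta_i)\rangle$. The other sets contribute $O(1/T)$, since their number and the rates $d_{iq}$ are bounded independently of $T$. Thus

$$J^*\le\frac{(1+\eta)^{3\gamma}}T\int_0^T\big[h(\boldsymbol\delta)+\mathbf c^{\mathsf T}\mathbf p\big]d\tau+\frac{\eta N}{\kappa}+O(1/T).$$

Letting $T\to\infty$ and then $\eta\to0$ proves the inequality.

Under a constant policy, the solutions of (1) starting at $\mathbf 0$ and $\mathbf 1$ are monotone and enclose all others. Both converge to the unique equilibrium, so the average cost is $J(\boldsymbol\delta)$. ∎

## V. Example and Lower Bound

Local minima already occur with two nodes. Take the SIS model with $\beta_{12}=\beta_{21}=1$, $\boldsymbol\lambda=\mathbf 0$, $h_i(\delta)=\delta$, $\underline\delta_i=0.01$ and $\mathbf c=(0,2.1)$. Solving (2) gives

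$$J(\boldsymbol\delta)=\delta_1+\delta_2+2.1\,\frac{\max\{0,1-\delta_1\delta_2\}}{1+\delta_2}.$$

Near $(1,1)$ we have $J\ge2\sqrt{\delta_1\delta_2}+1.04\max\{0,1-\delta_1\delta_2\}\ge2$. So the cheapest eradicating allocation $(1,1)$ is a local minimum, with cost $2$. Yet $J(0.01,0.45)<1.91$.

Next we show that the dependence on $\ln\kappa$ in Theorem 1 cannot be removed.

***Theorem 3:*** *For every $\rho\ge2$ and $N\ge8$, there is a family of $N$-node SIS instances with linear costs, satisfying Assumptions 1–3 with $\ln\kappa=O(N\ln\rho)$, on which any algorithm guaranteeing $\mathbb E\,J\le\rho J^*$ needs more than $N/4-1=\Omega(\ln\kappa/\ln\rho)$ rounds. This holds even with node identifiers, shared randomness and unbounded messages.*

*Proof:* The family consists of a directed cycle with unit rates and the $N$ paths obtained by deleting one edge. At every node let

$$h_i(\delta)=\delta,\qquad\underline\delta=\frac1{20\rho},\qquad c=12\rho N,\qquad\lambda=\frac1\kappa=\frac{\underline\delta}{c}\Big(\frac{\underline\delta}2\Big)^N .$$

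On the cycle, $\boldsymbol\delta=2\cdot\mathbf 1$ gives $\mathbf v\le\lambda\mathbf 1$ by Lemma 1, so $J^*\le3N$. With probability at least $1/2$ the output therefore has $J\le6\rho N$, which forces all $v_i\le1/2$. In that event, (2) gives $\delta_iv_i\ge v_{i-1}/2$. Hence $\prod_i\delta_i\ge2^{-N}$ and $\sum_i\delta_i\ge N/2$. The expected spending on the cycle is thus at least $N/4$.

After $R\le N/4-1$ rounds, a node can detect the deletion of at most $2R+2\le N/2$ edges. Averaging over deletions, the expected spending on some path is at least $N/8$.

On a path, the baseline rates give $v_i\le\lambda(2/\underline\delta)^N$ by induction along the path. So $\rho J^*\le2\rho N\underline\delta=N/10$, a contradiction. ∎

## Appendix

### A. Order and Descent Properties

Assumptions 1–3 hold in Appendices A and B. All states lie in $[0,1]^N$, so all pressures lie in $[1/\kappa,2\kappa]$. Put $\Xi=a^{K-1}ZN$. The parameter choices give

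$$b\le\theta\le\tfrac14,\quad 11\gamma\theta^2\le\varepsilon b,\quad K-t_0\ge\frac1\theta,\quad \Big(1-\frac b2\Big)^{K-1}\le\frac{\varepsilon}{5\kappa Z},\quad 5\Xi\le\varepsilon J^*. \tag{9}$$

The second inequality uses $t_0\le3L/(\theta\sigma)$, and the last uses $J^*\ge N/\kappa$.

*Lemma 2:* At each node (index omitted), the following hold.

(a) $V$ is concave in each variable, and $0\le V\le\kappa+z$. Moreover, $U\ge0$ is a supergradient in $x$, and $P\in[0,1]$ is a supergradient in $z$.

(b) $P$ is nondecreasing in $x$ and nonincreasing in $z$. $U$ is nonincreasing in $x$ and nondecreasing in $z$.

(c) $xU(x,z)\le\gamma h(\Delta(x,z))$.

(d) If $x\ge1/\kappa$ and $z\le Z$, then $\kappa+\kappa U(x,z)\le Z$.

*Proof:* (a) $V$ is a minimum of functions that are concave and nondecreasing in $x$ and affine in $z$. Taking $\delta=\underline\delta$ gives the upper bound.

(b) Let $x\le x'$ and $z\ge z'$. Put $\delta=\Delta(x,z)$, $\delta'=\Delta(x',z')$, $s=x/\delta$ and $s'=x'/\delta'$, and suppose $s>s'$. The numbers $x/s'$ and $x'/s$ lie in $[\delta,\delta']$ and have product $\delta\delta'$. Convexity in $\ln\delta$ gives

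$$h(x/s')+h(x'/s)\le h(\delta)+h(\delta').$$

Also $zg(s')+z'g(s)\le zg(s)+z'g(s')$. Adding the two inequalities shows that $x'/s$ is a minimizer at $(x',z')$. It is smaller than $\delta'$, a contradiction. This proves the claim on $P$.

$U$ is nonincreasing in $x$ by concavity. The difference $V(x,z)-V(x,z')=\int_{z'}^zP(x,\zeta)\,d\zeta$ is nondecreasing in $x$, so $U(x,z)\ge U(x,z')$.

(c) Using the rate $r\Delta(x,z)$ at pressure $rx$ gives $V(rx,z)\le V(x,z)+(r^\gamma-1)h(\Delta(x,z))$. Let $r\downarrow1$.

(d) Let $r=2\gamma\kappa^3$. The rate $r\underline\delta$ and the bound $g(s)\le\kappa s$ give $V\le\kappa r^\gamma+z\kappa^2x/r$. By (c),

$$\kappa U\le\gamma\kappa V/x\le r^{\gamma+1}/2+z/2\le3Z/4 .$$

Finally, $\kappa\le Z/4$. ∎

*Lemma 3:* Both passes reverse the coordinatewise order between prices and states, and backward prices lie in $(0,Z]$. In Algorithm 1, $\mathbf z^{n+1}\le\mathbf z^n$, the states $\mathbf y^n_t$ are nonincreasing in $t$, and the prices $\mathbf z_t^n$ are nondecreasing in $t$.

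*Proof:* By Lemma 2(b), the state update in (5) is nondecreasing in $\mathbf y_t$ and nonincreasing in $\mathbf z_t$. The price update in (6) is nonincreasing in $\mathbf y_t$ and nondecreasing in $\mathbf z_t$ and $\mathbf c_t$. By Lemma 2(d), it preserves $(0,Z]^N$. Induction on $t$ proves the first sentence. Since $\mathbf z^1\le\mathbf z^0$, induction on $n$ gives $\mathbf z^{n+1}\le\mathbf z^n$.

If the prices are nondecreasing in $t$, the inequality $\mathbf y_1\le\mathbf y_0=\mathbf 1$ propagates forward through (5). If the states are nonincreasing in $t$, the inequality $\mathbf z_{K-2}\le\mathbf z_{K-1}=Z\mathbf 1$ propagates backward through (6). Start from the constant sequence $\mathbf z^0$. ∎

We now define the auxiliary control problem. A control $\boldsymbol\delta=(\boldsymbol\delta_t)_{t<K}$ with $\boldsymbol\delta_t\ge\underline{\boldsymbol\delta}$ has the trajectory

$$\mathbf y_0=\mathbf 1,\qquad\mathbf y_{t+1}=(1-\theta)\mathbf y_t+\theta g(\mathbf x_t/\boldsymbol\delta_t),$$

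where $\mathbf x_t=\boldsymbol\lambda+B\mathbf y_t$. Its cost is

$$C(\boldsymbol\delta)=\sum_{t<K}a^t\big[h(\boldsymbol\delta_t)+\mathbf c_t^{\mathsf T}\mathbf y_t\big]+\theta^{-1}a^{K-1}Z\,\mathbf 1^{\mathsf T}\mathbf y_K .$$

This function is continuous and coercive, so it attains its minimum $C^*$. Write $C_n=C(\boldsymbol\delta^n)$.

A *state sequence* is any $(\mathbf y_0,\dots,\mathbf y_K)$ in $[0,1]^N$ with $\mathbf y_0=\mathbf 1$. A *price sequence* is any $(\mathbf z_0,\dots,\mathbf z_{K-1})$ in $(0,Z]^N$ with $\mathbf z_{K-1}=Z\mathbf 1$. For such sequences define

$$H_t(\mathbf y_t,\mathbf z_t)=V(\boldsymbol\lambda+B\mathbf y_t,\mathbf z_t)+(\mathbf c_t-\mathbf z_t)^{\mathsf T}\mathbf y_t,$$

$$F(\mathbf y,\mathbf z)=\sum_{t<K}a^t\big[H_t(\mathbf y_t,\mathbf z_t)+\theta^{-1}\mathbf z_t^{\mathsf T}(\mathbf y_t-\mathbf y_{t+1})\big]+\theta^{-1}a^{K-1}Z\,\mathbf 1^{\mathsf T}\mathbf y_K .$$

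*Lemma 4:* Let $\mathbf y$ be the trajectory of a control $\boldsymbol\delta$.

(a) For every price sequence, $F(\mathbf y,\mathbf z)\le C(\boldsymbol\delta)$. Equality holds if $\boldsymbol\delta$ is the forward pass of $\mathbf z$.

(b) If $\mathbf z$ is the backward pass of $\mathbf y$, then every state sequence $\mathbf y'$, with pressures $\mathbf x'$, satisfies

$$F(\mathbf y,\mathbf z)-F(\mathbf y',\mathbf z)=\sum_{t=1}^{K-1}a^t\big[V(\mathbf x_t,\mathbf z_t)+\mathbf u_t^{\mathsf T}(\mathbf x'_t-\mathbf x_t)-V(\mathbf x_t',\mathbf z_t)\big]\ge0. \tag{10}$$

(c) A backward pass followed by a forward pass does not increase $C$.

*Proof:* (a) Along the trajectory, the $t$-th bracket of $F$ equals

$$V(\mathbf x_t,\mathbf z_t)-\mathbf z_t^{\mathsf T}g(\mathbf x_t/\boldsymbol\delta_t)+\mathbf c_t^{\mathsf T}\mathbf y_t .$$

Now apply (4).

(b) The vector $\mathbf y_K$ cancels from $F$. For $1\le t<K$, the coefficient of $\mathbf y_t$ outside $V$ is

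$$a^t\big[\mathbf c_t-\mathbf z_t+\theta^{-1}(\mathbf z_t-\mathbf z_{t-1}/a)\big],$$

which equals $-a^tB^{\mathsf T}\mathbf u_t$ by (6). This gives the identity, and concavity gives its sign.

(c) If $(\boldsymbol\delta',\mathbf y')$ is the result, then $C(\boldsymbol\delta')=F(\mathbf y',\mathbf z)\le F(\mathbf y,\mathbf z)\le C(\boldsymbol\delta)$. ∎

Define the delayed states $\mathbf y^-=(\mathbf y_0,\mathbf y_0,\mathbf y_1,\dots,\mathbf y_{K-1})$ and the advanced prices $\mathbf z^+=(\mathbf z_1,\dots,\mathbf z_{K-1},\mathbf z_{K-1})$.

*Lemma 5:* For all state and price sequences,

$$F(\mathbf y^-,\mathbf z)=H_0(\mathbf 1,\mathbf z_0)+a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0-1}+aF(\mathbf y,\mathbf z^+)+R,\qquad|R|\le2\Xi. \tag{11}$$

*Proof:* The term $t=0$ on the left is $H_0(\mathbf 1,\mathbf z_0)$. For $1\le t<K$, the term $t$ on the left equals the term $t-1$ of $aF(\mathbf y,\mathbf z^+)$ plus $a^t(\mathbf c_t-\mathbf c_{t-1})^{\mathsf T}\mathbf y_{t-1}$. This last quantity vanishes unless $t=t_0$. What remains is

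$$R=a^{K-1}(b/\theta)Z\,\mathbf 1^{\mathsf T}\mathbf y_{K-1}-a^KH_{K-1}(\mathbf y_{K-1},Z\mathbf 1).$$

Since $b\le\theta$ and $-ZN\le H_{K-1}\le2ZN$, we have $|R|\le2\Xi$. ∎

### B. Proof of Theorem 1

The key step compares each sweep with the global minimum $C^*$.

*Lemma 6:* For every $n$,

$$C_{n+1}\le(a+11\gamma\theta^2)\,C_n+bC^*+5\Xi .$$

*Proof:* Write $\mathbf y=\mathbf y^n$, $\mathbf z=\mathbf z^{n+1}$ and $\mathbf u_t=U(\mathbf x_t,\mathbf z_t)$ for $0\le t<K$. We bound $C_{n+1}$ above and $C^*$ below through the same quantity

$$\Psi=H_0(\mathbf 1,\mathbf z_0)+a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0}.$$

*Step 1: upper bound on $C_{n+1}$.* By Lemmas 2(b) and 3, $\mathbf u_t$ is nondecreasing in $t$. Also $(1-\theta)\mathbf x_{t-1}\le\mathbf x_t\le\mathbf x_{t-1}$. Concavity and Lemma 2(b) give

$$V(\mathbf x_{t-1},\mathbf z_t)-V(\mathbf x_t,\mathbf z_t)\ge U(\mathbf x_{t-1},\mathbf z_t)^{\mathsf T}(\mathbf x_{t-1}-\mathbf x_t)\ge\mathbf u_{t-1}^{\mathsf T}(\mathbf x_{t-1}-\mathbf x_t).$$

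Insert this in (10) with $\mathbf y'=\mathbf y^-$, use $\mathbf x_{t-1}-\mathbf x_t\le\theta\mathbf x_{t-1}$, and sum by parts:

$$\begin{aligned}F(\mathbf y,\mathbf z)-F(\mathbf y^-,\mathbf z)&\le\theta\sum_{t=1}^{K-1}a^t\mathbf x_{t-1}^{\mathsf T}(\mathbf u_t-\mathbf u_{t-1})\\&\le\theta\sum_{t=1}^{K-2}a^t\mathbf u_t^{\mathsf T}(\mathbf x_{t-1}-a\mathbf x_t)+\theta a^{K-1}\mathbf u_{K-1}^{\mathsf T}\mathbf x_{K-2}.\end{aligned}$$

Here $\mathbf x_{t-1}-a\mathbf x_t\le3\theta\mathbf x_t$. Since $\mathbf z\le\mathbf z^n$, Lemma 2(b),(c) give

$$\mathbf u_t^{\mathsf T}\mathbf x_t\le U(\mathbf x_t,\mathbf z_t^n)^{\mathsf T}\mathbf x_t\le\gamma h(\boldsymbol\delta^n_t).$$

By Lemma 2(d), the boundary term is at most $2\theta\Xi\le\Xi$. Hence

$$F(\mathbf y,\mathbf z)\le F(\mathbf y^-,\mathbf z)+3\gamma\theta^2C_n+\Xi. \tag{12}$$

Next, $\mathbf y_{t_0+j}\ge(1-\theta)^j\mathbf y_{t_0}$ and $a(1-\theta)\ge1-2\theta$. With (9), this gives

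$$C_n\ge a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0}\sum_{j<K-t_0}(1-2\theta)^j\ge\frac{a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0}}{4\theta}.$$

As $\mathbf y_{t_0-1}\le(1+2\theta)\mathbf y_{t_0}$, it follows that

$$a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0-1}\le a^{t_0}\mathbf c^{\mathsf T}\mathbf y_{t_0}+8\theta^2C_n. \tag{13}$$

Lemma 4 gives $C_{n+1}\le F(\mathbf y,\mathbf z)$ and $F(\mathbf y,\mathbf z^+)\le C_n$. Combining these with (11)–(13),

$$C_{n+1}\le\Psi+(a+11\gamma\theta^2)C_n+3\Xi. \tag{14}$$

*Step 2: the algorithm's prices dominate those of an optimum.* We claim that for every $k$, some control of cost $C^*$ has backward prices at most $\mathbf z^k$. For $k=0$ any optimal control will do.

Given such a control for $k$, apply a forward pass to its backward prices. The new control is optimal by Lemma 4(c). By Lemma 3, its trajectory is at least $\mathbf y^k$, so its backward prices are at most $\mathbf z^{k+1}$. This proves the claim.

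*Step 3: lower bound on $C^*$.* Choose an optimal control with trajectory $\mathbf y^*$ and backward prices $\mathbf z^*\le\mathbf z^{n+1}=\mathbf z$. Let $\tilde{\mathbf y}$ be the forward pass of $(\mathbf z^*)^+$. Lemma 4 gives

$$F(\tilde{\mathbf y},(\mathbf z^*)^+)\ge C^*,\qquad F(\tilde{\mathbf y}^-,\mathbf z^*)\le F(\mathbf y^*,\mathbf z^*)\le C^*.$$

The first inequality holds because its left side is the cost of a control. By (11),

$$bC^*\ge H_0(\mathbf 1,\mathbf z_0^*)+a^{t_0}\mathbf c^{\mathsf T}\tilde{\mathbf y}_{t_0-1}-2\Xi .$$

Since $P\le1$, the function $H_0(\mathbf 1,\cdot)$ is nonincreasing. Thus $H_0(\mathbf 1,\mathbf z_0^*)\ge H_0(\mathbf 1,\mathbf z_0)$.

Further, $\tilde{\mathbf y}_0=\mathbf 1\ge\mathbf y_1$, and $(\mathbf z^*)^+_t=\mathbf z^*_{t+1}\le\mathbf z^n_{t+1}$ for $t\le K-2$. Induction in (5) gives $\tilde{\mathbf y}_t\ge\mathbf y_{t+1}$ for $t<K$.

Therefore $bC^*\ge\Psi-2\Xi$. Substituting this in (14) proves the lemma. ∎

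The next lemma relates the auxiliary problem to Problem 1.

*Lemma 7:* $bC^*\le(1+4\varepsilon)J^*$.

*Proof:* Fix a static allocation $\boldsymbol\delta$. Let $\mathbf v=\mathbf v(\boldsymbol\delta)$ and $\mathbf q=\mathbf v+(\sigma/\kappa^2)\mathbf 1$. Then

$$\boldsymbol\lambda+B\mathbf q\le(1+\sigma)(\boldsymbol\lambda+B\mathbf v),\qquad\mathbf c^{\mathsf T}\mathbf q\le\mathbf c^{\mathsf T}\mathbf v+\varepsilon J^*.$$

Use the constant control $\boldsymbol\delta_t=(1+\sigma)^2\boldsymbol\delta$. If $\mathbf y_t\le(1+m)\mathbf q$ with $m\ge0$, concavity of $g$ gives

$$g(\mathbf x_t/\boldsymbol\delta_t)\le\max\Big\{1,\frac{1+m}{1+\sigma}\Big\}\mathbf v\le\Big(1+\frac m{1+\sigma}\Big)\mathbf q .$$

Hence $\mathbf y_{t+1}\le\big(1+(1-\theta\sigma/2)m\big)\mathbf q$. Starting from $m=\kappa^2/\sigma$, we obtain for all $t\ge t_0$

$$\mathbf y_t\le(1+e^{-L}\kappa^2/\sigma)\mathbf q=(1+\varepsilon)\mathbf q .$$

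Consequently,

$$bC^*\le e^{2\varepsilon}h(\boldsymbol\delta)+(1+\varepsilon)(\mathbf c^{\mathsf T}\mathbf v+\varepsilon J^*)+\Xi .$$

Take the infimum over $\boldsymbol\delta$, and use (9) and $\varepsilon\le1/20$. ∎

We can now finish the proof of Theorem 1. Lemmas 6 and 7 and (9) give

$$C_{n+1}\le\big(1-(1-\varepsilon)b\big)C_n+(1+5\varepsilon)J^*.$$

Since $h_i(\Delta_i)\le V_i\le\kappa+Z$, we have $bC_0\le3ZN$. Therefore

$$bC_K\le3ZN(1-b/2)^K+\frac{1+5\varepsilon}{1-\varepsilon}J^*\le(1+8\varepsilon)J^*.$$

By Lemma 3, $\mathbf y^K_{t+1}\le\mathbf y^K_t$, which means $g(\mathbf x_t^K/\boldsymbol\delta^K_t)\le\mathbf y_t^K$. Lemma 1 then gives $\mathbf v(\boldsymbol\delta^K_t)\le\mathbf y_t^K$, and so

$$J(\boldsymbol\delta_t^K)\le h(\boldsymbol\delta_t^K)+\mathbf c^{\mathsf T}\mathbf y_t^K .$$

Averaging over the shared index,

$$\mathbb E\,J(\hat{\boldsymbol\delta})\le\frac{bC_K}{a^{t_0}-a^K}\le\frac{1+8\varepsilon}{1-2\varepsilon}J^*\le(1+12\varepsilon)J^*.$$

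There are $K+1$ forward passes of $K$ rounds and $K$ backward passes of $K-1$ rounds. The bound on $K$ follows from $1/b=O(\gamma^3L^2/\varepsilon^5)$ and $\ln(5\kappa Z/\varepsilon)=O(\gamma L)$. ∎

### C. Proof of Corollary 1

Let $J_\nu$ be the objective with external rates $\boldsymbol\lambda+\nu\mathbf 1$. This instance satisfies Assumption 3 with range $1/\nu$, and $J\le J_\nu$ by monotonicity. Since $(1+12\varepsilon)(e^\varepsilon+\varepsilon)\le1+16\varepsilon$, it suffices to show that $J_\nu^*\le(e^\varepsilon+\varepsilon)J^*$.

Fix $\boldsymbol\delta$ and let $\mathbf v=\mathbf v(\boldsymbol\delta)$ in the original instance. Put $\mathbf x=\boldsymbol\lambda+B\mathbf v$ and $D=\mathrm{diag}\big(g_i'(x_i/\delta_i)/\delta_i\big)$, whose entries lie in $[0,\kappa^2]$.

The spectral radius of $DB$ is at most $1$. Otherwise, let $\mathbf e\ge\mathbf 0$ be a Perron eigenvector. For small $s>0$, the map in (2) sends $\mathbf v+s\mathbf e$ to a vector at least as large. This follows by differentiation on the support of $\mathbf e$ and by monotonicity elsewhere. Iterating would produce a solution of (2) larger than $\mathbf v$, which is impossible.

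Thus $M=(1+\sigma)I-DB$ has a nonnegative inverse. Let $\boldsymbol\xi=\nu M^{-1}D\mathbf 1$. Monotonicity and concavity give

$$g\Big(\frac{\mathbf x+\nu\mathbf 1+B\boldsymbol\xi}{(1+\sigma)\boldsymbol\delta}\Big)\le\mathbf v+\frac{D(\nu\mathbf 1+B\boldsymbol\xi)}{1+\sigma}=\mathbf v+\boldsymbol\xi .$$

By Lemma 1,

$$J_\nu((1+\sigma)\boldsymbol\delta)\le e^\varepsilon J(\boldsymbol\delta)+\kappa\nu N\|M^{-1}D\|_2 .$$

If $B$ is symmetric, then

$$M^{-1}D=D^{1/2}\big((1+\sigma)I-D^{1/2}BD^{1/2}\big)^{-1}D^{1/2}$$

has norm at most $\kappa^2/\sigma$. In general, $|\det M|\ge\sigma^N$ and $\|M\|_2\le2\kappa^3$, so

$$\|M^{-1}D\|_2\le\kappa^2\|M\|_2^{N-1}/|\det M|\le\kappa^2(2\kappa^3/\sigma)^N .$$

In both cases the choice of $\nu$ makes $\kappa\nu N\|M^{-1}D\|_2\le\varepsilon N/\kappa\le\varepsilon J^*$. Taking the infimum over $\boldsymbol\delta$ proves the cost bound. The bounds on $K$ follow by replacing $\kappa$ with $1/\nu$ in Theorem 1. ∎
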